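\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{parskip}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
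\newcommand{\cX}{\mathcal{X}}
\newcommand{\SDP}{\textup{SDP}}
\newcommand{\reg}{\textup{reg}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On a dimension count for convex hull exactness\\ of quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard semidefinite program (SDP) relaxation of a quadratically constrained quadratic program (QCQP) is convex hull exact if its projected epigraph is the convex hull of the QCQP epigraph. Wang and K\i l\i n\c{c}-Karzan characterized this property, under a facial exposedness assumption, by a system of equations at each point of the relaxation. They reduced the test to one on the multipliers when the cone $\Gamma$ of convex Lagrange multipliers is polyhedral. We obtain such a reduction for arbitrary $\Gamma$. Assume dual strict feasibility and linear independence of the active constraint gradients; the latter holds for almost every right-hand side. Then exactness is equivalent to an inequality between the dimensions of three subspaces attached to each relevant multiplier. We also characterize, with no constraint qualification, when exactness holds for all right-hand sides. For equality constraints, exactness at one regular feasible right-hand side implies exactness at all right-hand sides.
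\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider quadratically constrained quadratic programs (QCQPs)
\begin{align}
\label{eq:qcqp}
\inf_{x\in\cX} q_0(x),\qquad
\cX\coloneqq\set{x\in\R^n:\, \begin{array}{l} q_i(x)\leq 0,\,\forall i\in\cI\\ q_i(x)=0,\,\forall i\in\cE\end{array}}.
\end{align}
Here $\cI$ and $\cE$ partition $[m]$, and $q_i(x)=x^\top A_ix+2b_i^\top x+c_i$ with $A_i$ symmetric and possibly indefinite. We call $c=(c_1,\dots,c_m)$ the \emph{right-hand side}. The epigraph of \eqref{eq:qcqp} is $\cS\coloneqq\set{(x,t)\in\cX\times\R:\, q_0(x)\leq 2t}$, and the projected epigraph of its standard semidefinite program (SDP) relaxation is
\begin{align}
\label{eq:sdp}
\cS_\SDP\coloneqq\set{(x,t)\in\R^{n+1}:\,\exists \xi\succeq 0:\ \begin{array}{l}
q_0(x)+\ip{A_0,\xi}\leq 2t\\
q_i(x)+\ip{A_i,\xi}\leq 0,\,\forall i\in\cI\\
q_i(x)+\ip{A_i,\xi}= 0,\,\forall i\in\cE
\end{array}}.
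\end{align}
\emph{Convex hull exactness} is the equality $\conv(\cS)=\cS_\SDP$.

Most known exactness results are sufficient conditions. Equality of optimal values follows from the S-lemma for one constraint \cite{fradkov1979}, from a dimension condition for trust-region problems with linear cuts \cite{jeyakumar2014}, and from the feasibility of certain linear systems for diagonal problems \cite{burer2020}. \citet{beck2007} proves it for quadratic matrix programs with at least as many columns as constraints. \citet{chandrasekaran2025} give topological conditions that yield it for all right-hand sides at once, and \citet{kojima2026} use classes with this property as building blocks for larger problems. For equality constraints, \citet{cifuentes2020} study the set of objectives whose relaxation is exact, and \citet{gouveia2010} determine when the first theta body of a finite set is its convex hull. Sufficient conditions for convex hull exactness in terms of eigenvalue multiplicities appear in \cite{wang2022}.

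The closest work to ours is that of \citet{wang2024} (see also \cite{wang2021}), which is phrased in terms of the cone $\Gamma$ of convex Lagrange multipliers. They attach a system of equations to each $(x,t)\in\cS_\SDP\setminus\cS$. Their main result, \cite[Theorem 2]{wang2024}, states that if $\Gamma^\circ$ is facially exposed, then convex hull exactness holds if and only if each of these systems has a nonzero solution. The coefficients of the systems depend on $x$, so their rank has to be controlled at every point of $\cS_\SDP\setminus\cS$. For polyhedral $\Gamma$ this dependence disappears, and the test becomes linear algebra on faces of $\Gamma$ \cite[Theorem 3]{wang2024}.

We show that a test of the second kind is necessary and sufficient for \emph{every} $\Gamma$, with no polyhedrality or facial exposedness, provided that the linear independence constraint qualification (LICQ) holds. As in \cite{wang2024}, we assume dual strict feasibility throughout. To a multiplier $\gamma$ we attach an integer $\delta(\gamma)$, computed from $\gamma$ and the $A_i,b_i$ by Gaussian elimination. Theorem~\ref{thm:main} states that convex hull exactness holds if and only if $\delta(\gamma)\geq1$ for every $\gamma$ that is tight somewhere on $\cS_\SDP\setminus\cS$. The main work is the necessity of this count. It means that exactness never relies on a drop in rank at particular points $x$.

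Theorem~\ref{thm:rhs} needs no constraint qualification and does not refer to points of $\cS_\SDP$. It states that exactness holds for all right-hand sides if and only if, at a generic singular convex multiplier of full support, \emph{the nullity of the Lagrangian Hessian is at least the number of independent constraints that vary along its kernel}. It also states that exactness for a single right-hand side forces this condition, if LICQ holds and some feasible point makes all constraints active. Hence, for equality constraints, exactness holds either for all right-hand sides or for almost none of those with a feasible relaxation (Corollary~\ref{cor:zero_one}).

LICQ and facial exposedness are incomparable, so \cite[Theorem 2]{wang2024} covers some degenerate instances that Theorem~\ref{thm:main} does not. However, for any $A_i$ and $b_i$, LICQ fails only on a null set of right-hand sides. Example~\ref{ex:licq} shows that no test of our kind exists under the weaker Mangasarian--Fromovitz condition, even when $\Gamma^\circ$ is facially exposed. In Section~\ref{sec:apps} we determine exactly when convex hull exactness holds for two families of problems, over products of spheres and over Stiefel manifolds.

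\subsection{Notation}
We write $[m]=\set{1,\dots,m}$ and $\Sym^n$ for the real symmetric $n\times n$ matrices. Standard basis vectors are denoted $e_i$. For $J\subseteq[m]$, the space $\R^J$ consists of the vectors in $\R^m$ supported on $J$, and $u_J$ is the projection of $u\in\R^m$ onto it. The orthogonal projector onto a subspace $V$ is $\Pi_V$. We write $\cone(\cdot)$ for the convex conic hull, $\inter(\cdot)$ for the interior, and $K^\circ$ for the polar of a cone $K$. The active set of $x\in\cX$ is $\act(x)\coloneqq\set{i\in[m]:\,q_i(x)=0}$.

\section{Preliminaries}
\label{sec:prelim}

Let $q\coloneqq(q_1,\dots,q_m)$. For $\eta,\gamma\in\R^m$, put $A(\eta)\coloneqq\sum_{i=1}^m\eta_iA_i$ and $A[\gamma]\coloneqq A_0+A(\gamma)$, and define $b(\eta)$ and $b[\gamma]$ in the same way. The Lagrangian is $[\gamma,q(x)]\coloneqq q_0(x)+\ip{\gamma,q(x)}$. Let $G_x:\R^m\to\R^n$ be the linear map $G_x\eta\coloneqq A(\eta)x+b(\eta)$, so that
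\begin{align}
\label{eq:taylor}
\ip{\eta,q(y)}=\ip{\eta,q(x)}+2\ip{G_x\eta,y-x}+(y-x)^\top A(\eta)(y-x).
\end{align}

\begin{definition}
Let $\Lambda\coloneqq\set{\gamma\in\R^m:\,\gamma_i\geq0,\,\forall i\in\cI}$. Following \cite{wang2024}, set
\begin{align*}
\Gamma\coloneqq\set{(\gamma_0,\gamma)\in\R_+\times\Lambda:\,\gamma_0A_0+A(\gamma)\succeq0},\qquad
\Gamma_1\coloneqq\set{\gamma\in\Lambda:\,A[\gamma]\succeq0}.
\end{align*}
\end{definition}

\begin{assumption}
\label{as:definite}
Some $\gamma^*\in\Gamma_1$ satisfies $A[\gamma^*]\succ0$.
\end{assumption}

After a small perturbation we may take $\gamma^*\in\inter(\Lambda)$, and we do so. The next fact is stated in \cite{wang2024} for inequality constraints. It applies here once each equation is written as two inequalities.

\begin{fact}[{\cite[Lemmas 1 and 2]{wang2024}}]
\label{fact:sdp}
Under Assumption~\ref{as:definite},
\begin{align*}
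\cS_\SDP=\set{(x,t):\,[\gamma,q(x)]\leq2t,\,\forall\gamma\in\Gamma_1}=\set{(x,t):\,(q_0(x)-2t,\,q(x))\in\Gamma^\circ}.
\end{align*}
This set is closed, and it equals $\conv(\cS)$ if and only if all of its extreme points lie in $\cS$.
\end{fact}

\begin{definition}
A multiplier $\gamma\in\Gamma_1$ is \emph{tight} at $(x,t)\in\cS_\SDP$ if $[\gamma,q(x)]=2t$. It is \emph{critical} if it is tight at some point of $\cS_\SDP\setminus\cS$.
\end{definition}

If $\gamma$ is tight at $(x,t)$, then any $\xi$ as in \eqref{eq:sdp} has $\ip{A[\gamma],\xi}=0$. Hence $A[\gamma]$ is singular for every critical $\gamma$.

\begin{assumption}[LICQ]
\label{as:licq}
The set $\cX$ is nonempty, and $G_x$ is injective on $\R^{\act(x)}$ for every $x\in\cX$.
\end{assumption}

\begin{remark}
\label{rem:sard}
Fix the $A_i$ and $b_i$, and apply Sard's theorem to the maps $x\mapsto(x^\top A_ix+2b_i^\top x)_{i\in J}$ for $J\subseteq[m]$. It follows that for almost every $c$, either $\cX$ is empty or Assumption~\ref{as:licq} holds.
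\end{remark}

We will need the following standard form of dual attainment.

\begin{lemma}
\label{lem:duality}
Suppose Assumptions~\ref{as:definite} and~\ref{as:licq} hold, and let $\ell\in\R^n$. Then $2t-2\ip{\ell,x}$ attains its minimum on $\cS_\SDP$. Moreover, there is a $\gamma\in\Gamma_1$ that is tight at every minimizer $(x,t)$ and satisfies $A[\gamma]x+b[\gamma]=\ell$ there.
\end{lemma}
\begin{proof}
The set $\cS_\SDP$ is nonempty and closed, and $2t\geq[\gamma^*,q(x)]$ on it. So the objective has compact sublevel sets and the minimum is attained.

For $u\in\R^m$, let $\nu(u)$ be the infimum of the same objective after each $q_i$, $i\in[m]$, is replaced by $q_i-u_i$ in \eqref{eq:sdp}. As the value function of an SDP in $(x,\,xx^\top+\xi)$, the function $\nu$ is convex. Aggregating with $\gamma^*$ gives $\nu>-\infty$. At a point of $\cX$ the active constraints define a submersion, so $\nu<\infty$ near $0$. Let $-\gamma$ be a subgradient of $\nu$ at $0$. Since $\nu(e_i)\leq\nu(0)$ for $i\in\cI$, we have $\gamma\in\Lambda$. For all $y\in\R^n$,
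\begin{align*}
[\gamma,q(y)]-2\ip{\ell,y}\geq\nu(q(y))+\ip{\gamma,q(y)}\geq\nu(0).
\end{align*}
Thus $A[\gamma]\succeq0$. A minimizer satisfies $\nu(0)=2t-2\ip{\ell,x}\geq[\gamma,q(x)]-2\ip{\ell,x}\geq\nu(0)$. Therefore $\gamma$ is tight and $x$ minimizes the left side of the display, which gives $A[\gamma]x+b[\gamma]=\ell$.
\end{proof}

Our conditions are stated in terms of three subspaces.

\begin{definition}
\label{def:surplus}
For $\gamma\in\Gamma_1$, let $J_\gamma\coloneqq\cE\cup\set{i\in\cI:\,\gamma_i>0}$ and
\begin{align*}
V_\gamma&\coloneqq\ker(A[\gamma]),\\
T_\gamma&\coloneqq\set{\eta\in\R^{J_\gamma}:\,v^\top A(\eta)v=0,\,\forall v\in V_\gamma},\\
L_\gamma&\coloneqq\set{\eta\in\R^{J_\gamma}:\,A(\eta)v=0\text{ and }b(\eta)^\top v=0,\,\forall v\in V_\gamma}.
\end{align*}
The \emph{surplus} of $\gamma$ is $\delta(\gamma)\coloneqq\dim V_\gamma-\dim T_\gamma+\dim L_\gamma$.
\end{definition}

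Geometrically, $T_\gamma$ is the lineality space of the tangent cone of $\Gamma_1$ at $\gamma$. Its subspace $L_\gamma$ consists of the $\eta\in\R^{J_\gamma}$ for which $\ip{\eta,q(\cdot)}$ is invariant under translation by $V_\gamma$. The surplus does not involve $c$, and it is constant on the relative interior of each face of $\Gamma_1$.

When $\gamma$ is fixed we drop the subscript from $J,V,T,L$, and for $x\in\R^n$ we define
\begin{align*}
M_x:T\to V,\quad M_x\eta\coloneqq\Pi_VG_x\eta,\qquad\text{and}\qquad R_x\coloneqq V\cap\range(M_x)^\perp .
\end{align*}
The space $R_x$ plays the role of the rounding directions of \cite{wang2024}.

\begin{observation}
\label{obs:M}
Let $\gamma\in\Gamma_1$ and $x\in\R^n$.
\begin{enumerate}[(i)]
\item For $v\in V$ and $\eta\in T$, we have $\Pi_VA(\eta)v=0$, $M_{x+v}=M_x$, and $\ip{\eta,q(x+v)}=\ip{\eta,q(x)}+2\ip{M_x\eta,v}$.
\item $L=\set{\eta\in\ker(M_x):\,A(\eta)V=0}$.
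\item $\dim R_x\geq\delta(\gamma)$, with equality if and only if $\ker(M_x)=L$.
\end{enumerate}
\end{observation}
\begin{proof}
Polarization gives $\Pi_VA(\eta)v=0$. The rest of (i) follows from this and \eqref{eq:taylor}. If $A(\eta)V=0$, then $M_x\eta=\Pi_Vb(\eta)$, which gives (ii). Finally, $\dim R_x=\dim V-\dim T+\dim\ker(M_x)$, which with (ii) gives (iii).
\end{proof}

\section{Convex hull exactness}
\label{sec:exactness}

We first treat a fixed right-hand side, and then let the right-hand side vary.

\subsection{Sufficiency of the dimension count}

The next proof differentiates a semialgebraic choice of multipliers. Arguments of this kind are common in the study of generic optimization problems; see for example \cite{drusvyatskiy2016}.

\begin{theorem}
\label{thm:sufficient}
Suppose Assumptions~\ref{as:definite} and~\ref{as:licq} hold. If $\delta(\gamma)\geq1$ for every critical $\gamma$, then $\conv(\cS)=\cS_\SDP$.
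\end{theorem}
\begin{proof}
Suppose not. By Fact~\ref{fact:sdp}, some extreme point of $\cS_\SDP$ lies outside the closed set $\cS$. The exposed points of a closed convex set are dense in its extreme points \cite[Theorem 18.6]{rockafellar1970}, so some exposed point $(\bar x,\bar t)$ lies outside $\cS$. As $(\bar x,\bar t+1)\in\cS_\SDP$, the point $(\bar x,\bar t)$ is the unique minimizer over $\cS_\SDP$ of a function of the form $2t-2\ip{\bar\ell,x}$.

A minimizer $(x,t)$ for another vector $\ell$ satisfies
\begin{align*}
[\gamma^*,q(x)]-2\ip{\ell,x}\leq2t-2\ip{\ell,x}\leq2\bar t-2\ip{\ell,\bar x}.
\end{align*}
So as $\ell\to\bar\ell$ the minimizers stay bounded, and by uniqueness they converge to $(\bar x,\bar t)$. In particular, they lie outside $\cS$ for all $\ell$ in an open ball. By Lemma~\ref{lem:duality}, for each $\ell$ in this ball there are $x(\ell)\in\R^n$ and a critical $\gamma(\ell)$ with
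\begin{align}
\label{eq:selection}
A[\gamma(\ell)]x(\ell)+b[\gamma(\ell)]=\ell.
\end{align}
The critical multipliers form a semialgebraic set. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset \cite[Chapters 6 and 7]{vandendries1998}. Passing to a smaller ball, we may thus assume that $x(\cdot)$ and $\gamma(\cdot)$ are $C^1$.

Fix $\ell$ in this ball and write $x=x(\ell)$ and $\gamma=\gamma(\ell)$. Given $v\in V$, let $\dot x$ and $\eta$ be the derivatives of $x(\cdot)$ and $\gamma(\cdot)$ at $\ell$ in the direction $v$. The functions $\gamma_i(\cdot)$ for $i\notin J$ and $w^\top A[\gamma(\cdot)]w$ for $w\in V$ are nonnegative and vanish at $\ell$. Their derivatives therefore vanish at $\ell$, that is, $\eta\in T$. Differentiating \eqref{eq:selection} gives $A[\gamma]\dot x+G_x\eta=v$, and projecting onto $V$ gives $M_x\eta=v$. Hence $R_x=\set0$. By Observation~\ref{obs:M}(iii), $\delta(\gamma)\leq0$, a contradiction.
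\end{proof}

\subsection{Necessity of the dimension count}

For $\gamma\in\Gamma_1$, let $\cX_\gamma\coloneqq\set{x\in\cX:\,q_J(x)=0}$ be the set of feasible points complementary to $\gamma$. We will show that exactness forces equality in Observation~\ref{obs:M}(iii) at some point of $\cX_\gamma$. The first two lemmas do not use Assumption~\ref{as:licq}.

\begin{lemma}
\label{lem:contact}
Suppose $\conv(\cS)=\cS_\SDP$ and $\gamma\in\Gamma_1$ is tight at $(x,t)\in\cS_\SDP$. Then $(x,t)$ is a convex combination of points $(y_j,q_0(y_j)/2)$ with $y_j\in\cX_\gamma\cap(x+V)$.
\end{lemma}
\begin{proof}
Write $(x,t)=\sum_j\lambda_j(y_j,t_j)$ as a convex combination of points of $\cS$ with positive weights. Then
\begin{align*}
2t=[\gamma,q(x)]\leq\sum_j\lambda_j[\gamma,q(y_j)]\leq\sum_j\lambda_jq_0(y_j)\leq\sum_j2\lambda_jt_j=2t.
\end{align*}
The gap in the first inequality is $\sum_j\lambda_j(y_j-x)^\top A[\gamma](y_j-x)$, so $y_j-x\in V$. Equality in the other two gives $y_j\in\cX_\gamma$ and $2t_j=q_0(y_j)$.
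\end{proof}

The next lemma is a version of a classical property of matrices of maximal rank in a linear space of matrices; see \cite{flanders1962}.

\begin{lemma}
\label{lem:rank}
Let $\gamma\in\Gamma_1$, let $Z\subseteq\R^n$ be a smooth submanifold, and let $\bar x$ maximize $\rank(M_x)$ over $x\in Z$. Then $A(\eta)w$ is normal to $Z$ at $\bar x$ for all $\eta\in\ker(M_{\bar x})$ and $w\in R_{\bar x}$.
\end{lemma}
\begin{proof}
Let $x(\tau)$ be a smooth curve in $Z$ with $x(0)=\bar x$ and $x'(0)=d$. Rank is lower semicontinuous, so $\rank(M_{x(\tau)})$ is constant near $\tau=0$. Hence there is a smooth curve $\eta(\tau)\in\ker(M_{x(\tau)})$ with $\eta(0)=\eta$. Differentiating gives $\Pi_VA(\eta)d+M_{\bar x}\eta'(0)=0$. Taking the inner product with $w$ gives $w^\top A(\eta)d=0$.
\end{proof}

Lemmas~\ref{lem:normals}--\ref{lem:perturb} share the following setting. Assumptions~\ref{as:definite} and~\ref{as:licq} hold, $\conv(\cS)=\cS_\SDP$, and $\gamma\in\Gamma_1$ has $\cX_\gamma\neq\emptyset$. We fix a point $\bar x$ that maximizes $\rank(M_x)$ over $\cX_\gamma$, and set
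\begin{align*}
Y\coloneqq\ker(M_{\bar x}),\qquad R\coloneqq R_{\bar x},\qquad \ell\coloneqq A[\gamma]\bar x+b[\gamma].
\end{align*}

\begin{lemma}
\label{lem:normals}
For every $z\in\bar x+R$, we have $G_zY\subseteq G_{\bar x}Y$.
\end{lemma}
\begin{proof}
Let $r\coloneqq\rank(M_{\bar x})$ and $Z\coloneqq\set{x\in\R^n:\,q(x)\in T^\perp}$. Then $\bar x\in Z$, and $G_{\bar x}$ is injective on $T$ by Assumption~\ref{as:licq}. So some open neighborhood $Z_0$ of $\bar x$ in $Z$ is a connected real-analytic manifold, whose normal space at $\bar x$ is $G_{\bar x}T$. We claim that $\rank(M_x)\leq r$ on $Z_0$.

Consider the linear map
\begin{align*}
\Phi:\set{\xi\in\Sym^n:\,\range(\xi)\subseteq V}\times\R^{[m]\setminus J}\to\R^m,\qquad\Phi(\xi,s)\coloneqq(\ip{A_i,\xi})_{i\in[m]}+s.
\end{align*}
By the definition of $T$, its range is $T^\perp$. Let $\Omega$ be the image of the set of pairs for which $\xi$ is positive definite on $V$ and $s_i>0$ for all $i\notin J$. Then $\Omega$ is open in $T^\perp$, so $O\coloneqq\set{x:\,-q(x)\in\Omega}$ is an open subset of $Z$.

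Let $x\in O$, with $-q(x)=\Phi(\xi,s)$ for such a pair, and put $2t=q_0(x)+\ip{A_0,\xi}$. Then $(x,t)\in\cS_\SDP$. The multiplier $\gamma$ is tight at this point because $\ip{A[\gamma],\xi}=0$ and $\ip{\gamma,s}=0$. By Lemma~\ref{lem:contact}, $x+V$ meets $\cX_\gamma$. Observation~\ref{obs:M}(i) now gives $\rank(M_x)\leq r$.

Next, $\bar x$ lies in the closure of $O$. Indeed, Assumption~\ref{as:licq} and the implicit function theorem give points $x_\epsilon\to\bar x$, as $\epsilon\downarrow0$, with
\begin{align*}
q_i(x_\epsilon)+\ip{A_i,\epsilon\Pi_V}=\begin{cases}0&\text{if }i\in J,\\-\epsilon&\text{if }i\in\act(\bar x)\setminus J.\end{cases}
\end{align*}
For $i\notin\act(\bar x)$ the left side is negative when $\epsilon$ is small, so $x_\epsilon\in O$. Thus the minors of $M_x$ of order $r+1$ vanish on a nonempty open subset of $Z_0$. They are analytic, so they vanish on $Z_0$. This proves the claim.

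Let $\eta\in Y$ and $w\in R$. By Lemma~\ref{lem:rank} applied to $Z_0$, we have $A(\eta)w=G_{\bar x}\eta'$ for some $\eta'\in T$. Since $\Pi_VA(\eta)w=0$, in fact $\eta'\in Y$. Hence $G_{\bar x+w}\eta=G_{\bar x}(\eta+\eta')\in G_{\bar x}Y$.
\end{proof}

We measure suboptimality for the objective $q_0-2\ip{\ell,\cdot}$ by
\begin{align*}
h(y)\coloneqq q_0(y)-q_0(\bar x)-2\ip{\ell,y-\bar x}=(y-\bar x)^\top A[\gamma](y-\bar x)-\ip{\gamma,q(y)}.
\end{align*}
Below, $C$ denotes a positive constant that does not depend on $y$ and may change from line to line. For all $y\in\cX$,
\begin{align}
\label{eq:h}
\norm{\Pi_{V^\perp}(y-\bar x)}^2+\norm{q_J(y)}\leq Ch(y)\qquad\text{and}\qquad\norm{y-\bar x}\leq C(1+h(y)).
\end{align}
The first bound follows from the second expression for $h$. The second holds because $q_0$ dominates the strongly convex function $[\gamma^*,q(\cdot)]$ on $\cX$.

\begin{lemma}
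\label{lem:error}
There are $\epsilon,C>0$ with the following property. If $y\in\cX$ and $h(y)\leq\epsilon$, then the orthogonal projection $z$ of $y$ onto $\bar x+R$ satisfies
\begin{align*}
\norm{y-z}^2\leq Ch(y)\qquad\text{and}\qquad\norm\eta\leq C\norm{G_z\eta},\quad\forall\eta\in\R^J.
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{eq:h}, the set $\set{y\in\cX:\,h(y)\leq1}$ is compact. For $y$ in this set, write $y-\bar x=w+v+u$ with $w\in R$, $v\in\range(M_{\bar x})$ and $u\in V^\perp$. Then $z=\bar x+w$ and $\norm u^2\leq Ch(y)$. Choose $\eta\in T$ with $M_{\bar x}\eta=v$ and $\norm\eta\leq C\norm v$. By Observation~\ref{obs:M}(i), and because $q$ is Lipschitz on bounded sets,
\begin{align*}
2\norm v^2=\ip{\eta,q(y-u)}\leq\norm\eta\big(\norm{q_J(y)}+C\norm u\big)\leq C\norm v\sqrt{h(y)}.
\end{align*}
This proves the first bound.

As $h(y)\to0$, the distance from $y$ to the compact set $\set{y'\in\cX:\,h(y')=0}\subseteq\cX_\gamma$ tends to zero. By the first bound, so does the distance from $z$. By Assumption~\ref{as:licq}, $G_x$ is injective on $\R^J$ for each $x$ in this compact set. The second bound follows by continuity.
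\end{proof}

The next lemma uses exactness a second time, now for nearby objectives.

\begin{lemma}
\label{lem:perturb}
Let $\eta\in\R^J$ and $p\coloneqq G_{\bar x}\eta$. Suppose there are $\epsilon,C>0$ such that $|\ip{p,y-\bar x}|\leq Ch(y)$ for all $y\in\cX$ with $h(y)\leq\epsilon$. Then $A(\eta)V=0$.
\end{lemma}
\begin{proof}
By the second bound in \eqref{eq:h}, the hypothesis extends to all $y\in\cX$ with a larger constant. So for all $\alpha$ near $0$, of either sign, $h(y)-2\alpha\ip{p,y-\bar x}\geq0$ on $\cX$. Thus $(\bar x,q_0(\bar x)/2)$ minimizes $2t-2\ip{\ell+\alpha p,x}$ over $\cS$, and hence over $\conv(\cS)=\cS_\SDP$.

Lemma~\ref{lem:duality} gives $\gamma'\in\Gamma_1$ with $\ip{\gamma',q(\bar x)}=0$ and $A[\gamma']\bar x+b[\gamma']=\ell+\alpha p$. Then $\gamma'-\gamma-\alpha\eta$ is supported on $\act(\bar x)$ and lies in $\ker(G_{\bar x})$. By Assumption~\ref{as:licq} it is zero. Consequently, $A[\gamma]\pm\alpha A(\eta)\succeq0$ for some $\alpha>0$. These two positive semidefinite matrices sum to $2A[\gamma]$, so both annihilate $V$. Hence $A(\eta)V=0$.
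\end{proof}

\begin{proposition}
\label{prop:rigid}
Suppose Assumptions~\ref{as:definite} and~\ref{as:licq} hold and $\conv(\cS)=\cS_\SDP$. Let $\gamma\in\Gamma_1$ with $\cX_\gamma\neq\emptyset$. Then $\delta(\gamma)\geq0$. If $\delta(\gamma)=0$, then $A_iV=0$ for all $i\in J$.
\end{proposition}
\begin{proof}
Let $\eta\in Y$ and $p\coloneqq G_{\bar x}\eta$, so that $p\in V^\perp$. Let $y$ and $z$ be as in Lemma~\ref{lem:error}. The map $G_z$ is injective on $Y$, and by Lemma~\ref{lem:normals} it sends $Y$ into $G_{\bar x}Y$. Comparing dimensions gives $G_zY=G_{\bar x}Y$. So $p=G_z\eta_z$ for some $\eta_z\in Y$ with $\norm{\eta_z}\leq C\norm p$. By Observation~\ref{obs:M}(i), $\ip{\eta_z,q(z)}=\ip{\eta_z,q(\bar x)}=0$. Applying \eqref{eq:taylor} at $z$, we obtain
\begin{align}
\label{eq:key}
2\ip{p,y-\bar x}=2\ip{p,y-z}=\ip{\eta_z,q(y)}-(y-z)^\top A(\eta_z)(y-z).
\end{align}
By \eqref{eq:h} and Lemma~\ref{lem:error}, the right side is at most $Ch(y)$ in absolute value. Lemma~\ref{lem:perturb} gives $A(\eta)V=0$. By Observation~\ref{obs:M}(ii) and (iii), $Y=L$ and $\delta(\gamma)=\dim R\geq0$.

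If $\delta(\gamma)=0$, then $R=\set0$ and $z=\bar x$ for every $y$. In this case \eqref{eq:key} holds for every $\eta\in\R^J$, with $p=G_{\bar x}\eta$ and $\eta_z=\eta$. The same estimate and Lemma~\ref{lem:perturb} give $A(\eta)V=0$ for all $\eta\in\R^J$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{as:definite} and~\ref{as:licq} hold. Then $\conv(\cS)=\cS_\SDP$ if and only if every critical $\gamma\in\Gamma_1$ has $\delta(\gamma)\geq1$, that is,
\begin{align*}
\dim V_\gamma>\dim T_\gamma-\dim L_\gamma.
\end{align*}
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:sufficient}. For necessity, suppose exactness holds, $\gamma$ is tight at $(x,t)\in\cS_\SDP$, and $\delta(\gamma)\leq0$. We show that $(x,t)\in\cS$.

Let $y_j\in\cX_\gamma\cap(x+V)$ be the points given by Lemma~\ref{lem:contact}. By Proposition~\ref{prop:rigid}, $\delta(\gamma)=0$ and $A_iV=0$ for all $i\in J$. By Observation~\ref{obs:M}(ii) and (iii), $R_{y_1}=\set0$. On the other hand, $y_j-y_1\in V$ and $q_J(y_j)=q_J(y_1)=0$, so $y_j-y_1\in R_{y_1}$ by Observation~\ref{obs:M}(i). Hence the $y_j$ all coincide and $(x,t)\in\cS$.
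\end{proof}

\subsection{Exactness for all right-hand sides}
\label{subsec:rhs}

In Theorem~\ref{thm:main}, the right-hand side affects the criterion only by deciding which multipliers are critical. We now fix the $A_i$ and $b_i$ and let $c$ vary. It then suffices to examine generic boundary points of $\Gamma_1$.

\begin{definition}
The \emph{wall} of $\Gamma_1$ is $\Sigma\coloneqq\set{\gamma\in\Gamma_1\cap\inter(\Lambda):\,V_\gamma\neq\set0}$. Let $\Sigma_\reg$ be the set of points of $\Sigma$ near which $\dim V_\gamma$ is constant on $\Sigma$. For $\gamma\in\Sigma$, set $\mu(\gamma)\coloneqq m-\dim L_\gamma$.
\end{definition}

Thus $\mu(\gamma)$ is the dimension of the span of the $m$ linear maps $V_\gamma\ni v\mapsto(A_iv,\,b_i^\top v)$. It counts the independent constraints that vary along $V_\gamma$.

The set $\Sigma_\reg$ is open in $\Sigma$. It is also dense. Indeed, nullity is upper semicontinuous, so a point of least nullity in a nonempty open subset of $\Sigma$ belongs to $\Sigma_\reg$.

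An invertible linear change of the variable $x$ affects neither exactness nor any of the dimensions above. In the proofs of this subsection we therefore assume that $A[\gamma^*]=I_n$. Part (i) of the next lemma is a familiar consequence of constant eigenvalue multiplicity; compare \cite{gutkin2004}.

\begin{lemma}
\label{lem:wall}
Suppose Assumption~\ref{as:definite} holds, and let $\gamma\in\Sigma_\reg$.
\begin{enumerate}[(i)]
\item There is a nonzero $g(\gamma)\in\R^m$ such that $v^\top A_iv=g_i(\gamma)\,v^\top A[\gamma^*]v$ for all $v\in V$ and $i\in[m]$. Hence $T=g(\gamma)^\perp$ and $\delta(\gamma)=\dim V-\mu(\gamma)+1$.
\item If $\eta\in\R^m$ and $A(\eta)w=0$ for some nonzero $w\in V$, then $A(\eta)V=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=\dim V$. For $\gamma'\in\R^m$ near $\gamma$, let $\lambda=\lambda(\gamma')$ be the least eigenvalue of $A[\gamma']$. The point $\gamma''=(\gamma'-\lambda\gamma^*)/(1-\lambda)$ is near $\gamma$ and satisfies $A[\gamma'']=(A[\gamma']-\lambda I_n)/(1-\lambda)$. So $\gamma''\in\Sigma$, and $\lambda(\gamma')$ has multiplicity exactly $k$. By continuity, the other $n-k$ eigenvalues of $A[\gamma']$ are positive and bounded away from zero. In particular, $\lambda(\gamma')$ and its eigenprojector $\Pi(\gamma')$ are smooth near $\gamma$.

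Differentiate $A[\gamma']\Pi(\gamma')=\lambda(\gamma')\Pi(\gamma')$ with respect to $\gamma'_i$ at $\gamma$, and multiply on the left by $\Pi_V$. This gives $\Pi_VA_i\Pi_V=g_i\Pi_V$, where $g=\nabla\lambda(\gamma)$. For a unit vector $v\in V$, we have $\ip{\gamma^*-\gamma,g}=v^\top(A[\gamma^*]-A[\gamma])v=1$, so $g\neq0$. This proves (i).

In (ii), the matrices $A[\gamma\pm\alpha\eta]$ annihilate $w$. For small $\alpha>0$, only their least eigenvalue can be zero, so they are positive semidefinite. They sum to $2A[\gamma]$, and therefore $A(\eta)V=0$.
\end{proof}

\begin{theorem}
\label{thm:rhs}
Suppose Assumption~\ref{as:definite} holds. The following are equivalent.
\begin{enumerate}[(a)]
\item $\conv(\cS)=\cS_\SDP$ for every right-hand side $c\in\R^m$.
\item $\dim V_\gamma\geq\mu(\gamma)$ for all $\gamma\in\Sigma_\reg$.
\item $\dim V_\gamma\geq\mu(\gamma)$ for all $\gamma$ in a dense subset of $\Sigma$.
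\end{enumerate}
Moreover, let $\bar c$ be any right-hand side for which Assumption~\ref{as:licq} holds and $q(x)=0$ has a solution. Then (a)--(c) are also equivalent to:
\begin{enumerate}
\item[(d)] $\conv(\cS)=\cS_\SDP$ for the right-hand side $\bar c$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implications (b)$\Rightarrow$(c) and (a)$\Rightarrow$(d) are immediate. By Lemma~\ref{lem:wall}(i), condition (b) says that $\delta\geq1$ on $\Sigma_\reg$.

(d)$\Rightarrow$(b). Let $\gamma\in\Sigma_\reg$. Then $J=[m]$, and $\cX_\gamma\neq\emptyset$ by the choice of $\bar c$. Since $g(\gamma)\neq0$, some $i\in[m]$ has $A_iV\neq0$. Proposition~\ref{prop:rigid} gives $\delta(\gamma)\geq1$.

(a)$\Rightarrow$(b). Let $\gamma\in\Sigma_\reg$ and let $v\in V$ be a unit vector. Given any $x\in\R^n$, choose $c$ so that $q(x)=-g(\gamma)$, and put $2t=q_0(x)+v^\top A_0v$. Taking $\xi=vv^\top$ shows that $(x,t)\in\cS_\SDP$, and $\gamma$ is tight there. By Lemma~\ref{lem:contact}, some $y\in x+V$ has $q(y)=0$. Then $y\neq x$, and both $q(x)$ and $q(y)$ lie in $T^\perp$. So $y-x\in R_x$ by Observation~\ref{obs:M}(i).

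The space $R_x$ does not depend on $c$. We have thus shown that $R_x\neq\set0$ for all $x\in\R^n$. Let $\bar x$ maximize $\rank(M_x)$ over $\R^n$, and take a nonzero $w\in R_{\bar x}$. For $\eta\in\ker(M_{\bar x})$, Lemma~\ref{lem:rank} with $Z=\R^n$ gives $A(\eta)w=0$. Lemma~\ref{lem:wall}(ii) then gives $A(\eta)V=0$. Hence $\ker(M_{\bar x})=L$ and $\delta(\gamma)=\dim R_{\bar x}\geq1$.

(c)$\Rightarrow$(a). As $\Sigma_\reg$ is open and dense in $\Sigma$, the set $D\coloneqq\set{\gamma\in\Sigma_\reg:\,\delta(\gamma)\geq1}$ is dense in $\Sigma$. Write $Q(v)\coloneqq(v^\top A_iv)_{i=0}^m$. By Lemma~\ref{lem:wall}(i), for $\gamma\in D$ and every unit vector $v\in V_\gamma$,
\begin{align*}
Q(v)=\hat g(\gamma)\coloneqq\big(-\ip{\gamma,g(\gamma)},\,g(\gamma)\big).
\end{align*}
Let $N$ be the closure of $\hat g(D)$, and let $P\coloneqq\cone\set{e_i:\,i\in\set0\cup\cI}\subseteq\R^{1+m}$. We first show that
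\begin{align}
\label{eq:generators}
-\Gamma^\circ=\cone(N)+P.
\end{align}
The right side is generated by a compact set on which $\ip{(1,\gamma^*),\cdot}$ is positive, so it is closed. It therefore suffices to show that its dual cone $\Gamma'$ equals $\Gamma$. Clearly $\Gamma\subseteq\Gamma'\subseteq\R_+\times\Lambda$ and $(1,\gamma^*)\in\inter(\Gamma)$. If $\Gamma'\neq\Gamma$, there is a point $(1,\gamma')\in\inter(\Gamma')\setminus\Gamma$. The segment from $\gamma^*$ to $\gamma'$ then meets $\Sigma$ at a point $\gamma$ with $(1,\gamma)\in\inter(\Gamma')$. By density, some $\gamma\in D$ has the same property. But $(1,\gamma)$ is orthogonal to the nonzero generator $\hat g(\gamma)$, so it cannot be interior to $\Gamma'$. This proves \eqref{eq:generators}.

Now fix any $c$, and let $s(x,t)\coloneqq(2t-q_0(x),\,-q(x))$. Let $(x,t)\in\cS_\SDP\setminus\cS$. By Fact~\ref{fact:sdp}, $s(x,t)$ lies in $-\Gamma^\circ$ but not in $P$. By \eqref{eq:generators}, there are $\alpha>0$ and $\hat g=(g_0,g)\in N\setminus P$ with $s(x,t)-\alpha\hat g\in-\Gamma^\circ$. We have $g\neq0$, since otherwise $\ip{(1,\gamma^*),\hat g}=1$ would give $\hat g=e_0\in P$.

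Choose $\gamma^j\in D$ with $\hat g(\gamma^j)\to\hat g$. As $\delta(\gamma^j)\geq1$, Observation~\ref{obs:M}(iii) gives a unit vector $w^j\in V_{\gamma^j}$ with $G_x^\top w^j\in T_{\gamma^j}^\perp=\R\,g(\gamma^j)$. Let $w$ be a limit point of the $w^j$. Then $\norm w=1$ and $Q(w)=\hat g$. Since $g\neq0$, also $G_x^\top w=\beta g$ for some $\beta\in\R$. Setting $t'\coloneqq\ip{A_0x+b_0,w}-\beta g_0$, we compute
\begin{align*}
s(x+\tau w,\,t+\tau t')=s(x,t)-(2\beta\tau+\tau^2)\,\hat g.
\end{align*}
This lies in $-\Gamma^\circ$ whenever $2\beta\tau+\tau^2\leq\alpha$, and so for all $\tau$ near $0$. Hence $(x,t)$ is not an extreme point of $\cS_\SDP$, and Fact~\ref{fact:sdp} gives (a).
\end{proof}

\begin{remark}
Condition (c) amounts to at most $n$ comparisons of integers. The wall lies in the hypersurface $\det A[\gamma]=0$, which has at most $n$ irreducible components. On each component, $\dim V_\gamma$ and $\mu(\gamma)$ are constant outside a proper subvariety, as they are determined by ranks of matrices of rational functions. So one generic point suffices for each component that meets $\Sigma$ in dimension $m-1$. We make no claim about the cost of finding these components.
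\end{remark}

\begin{corollary}
\label{cor:zero_one}
Suppose Assumption~\ref{as:definite} holds and $\cI=\emptyset$. If convex hull exactness holds for one right-hand side satisfying Assumption~\ref{as:licq}, then it holds for all right-hand sides. Otherwise, it fails for almost every right-hand side with $\cS_\SDP\neq\emptyset$.
\end{corollary}
\begin{proof}
Every feasible point solves $q(x)=0$, so the first claim is (d)$\Rightarrow$(a). The second follows from Remark~\ref{rem:sard}, since exactness also fails when $\cX$ is empty and $\cS_\SDP$ is not.
\end{proof}

\begin{corollary}
\label{cor:linear_data}
Suppose Assumption~\ref{as:definite} holds. Convex hull exactness holds for all choices of the $b_i$ and $c_i$ if and only if $\dim V_\gamma\geq m$ for all $\gamma\in\Sigma$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:rhs} and $\mu\leq m$. Conversely, suppose $\dim V_\gamma\leq m-1$ for some $\gamma\in\Sigma$. By upper semicontinuity and density, we may take $\gamma\in\Sigma_\reg$. Then $\dim T=m-1$, so we can choose $b_1,\dots,b_m$ such that $M_0:\eta\mapsto\Pi_Vb(\eta)$ maps $T$ onto $V$. For this choice $\delta(\gamma)\leq0$ by Observation~\ref{obs:M}(iii), and (b) fails.
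\end{proof}

\begin{remark}
In a quadratic matrix program, $A_i=I_k\otimes\mathbb A_i$ for all $i$, so every nullity is a multiple of $k$. Corollary~\ref{cor:linear_data} recovers the sufficient condition $k\geq m$ of \cite[Section 4.1]{wang2024}. Examples showing the sharpness of related multiplicity bounds are given in \cite{wang2022}. Corollary~\ref{cor:linear_data} shows that $k\geq m$ is necessary for exactness with arbitrary linear data for \emph{every} pencil in which $\mathbb A_0+\sum_i\gamma_i\mathbb A_i$ has nullity one somewhere on $\Sigma$.
\end{remark}

\subsection{Revisiting polyhedrality and facial exposedness}

Suppose $\Gamma$ is polyhedral. Then $T_\gamma$ is the direction space of the smallest face of $\Gamma_1$ containing $\gamma$, and $A(\eta)V_\gamma=0$ for all $\eta\in T_\gamma$. Therefore
\begin{align*}
\delta(\gamma)=\dim\set{v\in V_\gamma:\,b(\eta)^\top v=0,\,\forall\eta\in T_\gamma}.
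\end{align*}
This is the dimension of the space $\mathcal R'$ in \cite[Theorem 3]{wang2024}. So Theorem~\ref{thm:main} extends that test to arbitrary $\Gamma$, under LICQ. The next corollary shows that exactness for all right-hand sides with a nonpolyhedral $\Gamma$ requires repeated eigenvalues.

\begin{corollary}
Suppose Assumption~\ref{as:definite} holds and the polynomial $f(\gamma)\coloneqq\det A[\gamma]$ has no repeated factor. If the equivalent conditions of Theorem~\ref{thm:rhs} hold, then $\Gamma_1$ is a polyhedron.
\end{corollary}
\begin{proof}
The wall is an open subset of the boundary of the full-dimensional convex set $\Gamma_1$, so it has local dimension $m-1$ everywhere. Points of nullity at least two lie in $\set{f=0,\,\nabla f=0}$, which has dimension at most $m-2$. Hence $\dim V_\gamma=1$ on $\Sigma_\reg$. By (b), $L_\gamma=T_\gamma$ there, so $f$ vanishes on the hyperplane $\gamma+T_\gamma$. There are at most $n$ such hyperplanes, and by density they cover $\Sigma$. The rest of the boundary of $\Gamma_1$ lies in coordinate hyperplanes. Thus $\Gamma_1$ is a convex union of finitely many closed cells of a hyperplane arrangement, and so it is a polyhedron.
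\end{proof}

Neither facial exposedness nor the Mangasarian--Fromovitz constraint qualification (MFCQ) can replace Assumption~\ref{as:licq}.

\begin{example}
\label{ex:licq}
Let $a_1,a_2,a_3\in\R^2$ be the vertices of a triangle whose interior contains the closed unit disk. For $x=(s,u)\in\R\times\R^2$, take $q_0=0$ and the constraints
\begin{align*}
q_i(x)=\norm x^2+2s\ip{a_i,u}-1\leq0,\qquad i\in[3].
\end{align*}
MFCQ holds at every feasible point, since each active $q_i$ has derivative $-2$ in the direction $-x$. In the coordinates $\sigma=\sum_i\gamma_i$ and $d=\sum_i\gamma_ia_i$,
\begin{align*}
A[\gamma]=\begin{pmatrix}\sigma&d^\top\\d&\sigma I_2\end{pmatrix},\qquad\Gamma_1=\set{\gamma:\,\norm d\leq\sigma},
\end{align*}
and all nonzero points of $\Gamma_1$ have positive entries. So $\Gamma^\circ$ is isomorphic to the product of a ray and a second-order cone, and it is facially exposed. By Fact~\ref{fact:sdp}, $\cS_\SDP=\set{(s,u,t):\,|s|+\norm u\leq1,\ t\geq0}$. Its extreme points are $(\pm1,0,0)$ and the points $(0,u,0)$ with $\norm u=1$. These lie in $\cS$, so exactness holds.

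Now let $\norm d=\sigma>0$. Then $V_\gamma$ is spanned by $(\sigma,-d)$, $\dim T_\gamma=2$, and $L_\gamma=\R\gamma$. So $\delta(\gamma)=0$. Yet $\gamma$ is critical: it is tight at $(s,u,t)=(\tfrac12,\tfrac{d}{2\sigma},0)$, where $q_i=\tfrac12(\ip{a_i,d/\sigma}-1)$ is positive for some $i$. Thus the conclusion of Theorem~\ref{thm:main} fails.

The multiplier $0$ is critical as well, so every singular multiplier is critical here. By Theorem~\ref{thm:rhs}, exactness fails for some other right-hand sides. Such a right-hand side can be chosen near the present one. Indeed, $q=0$ at $x=(1,0)$ with independent gradients, so $q(x)=0$ stays solvable for nearby $c$, and Remark~\ref{rem:sard} and (d)$\Rightarrow$(b) apply. The critical multipliers of such an inexact instance are singular, so they are also critical for the exact one. Hence, under MFCQ alone, exactness cannot be characterized by testing each critical multiplier with a condition that does not involve $c$.
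\end{example}

\section{Example applications of Theorem~\ref{thm:rhs}}
\label{sec:apps}

In both applications below, the constraints are equations with a prescribed right-hand side, and Assumptions~\ref{as:definite} and~\ref{as:licq} hold. The equivalence of (b) and (d) therefore decides exactness.

\subsection{Products of spheres}

Let $H\in\Sym^m$. Consider minimizing $\tr(X^\top HX)+2\tr(B^\top X)$ over matrices $X\in\R^{m\times k}$ whose rows have squared norm one. The graph of $H$ has vertex set $[m]$ and an edge $\set{i,j}$ whenever $i\neq j$ and $H_{ij}\neq0$.

\begin{proposition}
\label{prop:spheres}
Convex hull exactness holds for this problem if and only if every connected component of the graph of $H$ has at most $k$ vertices.
\end{proposition}
\begin{proof}
Here $A[\gamma]=I_k\otimes H_\gamma$ with $H_\gamma\coloneqq H+\Diag(\gamma)$. Let $\gamma\in\Sigma_\reg$. By Lemma~\ref{lem:wall}(i), some form $y\mapsto y_i^2$ is definite on $\ker(H_\gamma)$, so this kernel is a line $\R y$. Conversely, any point of $\Sigma$ at which $\ker(H_\gamma)$ is a line has the least possible nullity, so it lies in $\Sigma_\reg$. At such a point, $\dim V_\gamma=k$ and $L_\gamma=\set{\eta:\,\Diag(\eta)y=0}$. Hence $\mu(\gamma)=|\supp(y)|$. As $H_\gamma$ is block diagonal with a one-dimensional kernel, $\supp(y)$ lies in a single component. It remains to show that every component occurs as a support.

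Fix a vertex $i$. Choose the $\gamma_j$, $j\neq i$, so large that $H_\gamma$ with row and column $i$ deleted is positive definite. Then choose $\gamma_i$ to make the Schur complement zero. This gives a point of $\Sigma_\reg$ with $y_i\neq0$. Among all points of $\Sigma_\reg$ with $y_i\neq0$, take one for which $U\coloneqq\supp(y)$ is largest.

Near this point, $\Sigma$ is the zero set of a simple eigenvalue, so it is a smooth hypersurface with tangent space $T=\set{\eta:\,\sum_j\eta_jy_j^2=0}$. The unit kernel vector varies smoothly along $\Sigma$, and by maximality its support remains $U$. Differentiating $H_\gamma y=0$ in a direction $\eta\in T$ gives $H_\gamma\dot y=-\Diag(\eta)y$ with $\dot y\in\R^U$. As $\eta$ ranges over $T$, the right side ranges over $\R^U\cap y^\perp$. Thus $H_\gamma\R^U\supseteq\R^U\cap y^\perp$. Both spaces have dimension $|U|-1$, so they are equal and $H_\gamma\R^U\subseteq\R^U$. No edge leaves $U$, and therefore $U$ is the component containing $i$.
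\end{proof}

\begin{remark}
Two cases of Proposition~\ref{prop:spheres} were known. Exactness for $k\geq m$ follows from \cite[Section 4.1]{wang2024} (see \cite[Section 4.2]{wang2021} for equality constraints). Its failure for the partition problem, where $k=1$ and $H=aa^\top$ with at least two nonzero weights, is shown in \cite[Section 4.3]{wang2021}. Proposition~\ref{prop:spheres} shows that $k\geq m$ is necessary for every $H$ with a connected graph, however sparse.
\end{remark}

\subsection{Stiefel manifolds}

Let $H\in\Sym^p$ and $r\leq p$. Consider minimizing $\tr(X^\top HX)+2\tr(B^\top X)$ over $X\in\R^{p\times r}$ subject to the $m=r(r+1)/2$ equations $X^\top X=I_r$. This includes the unbalanced orthogonal Procrustes problem. Here $\mu$ is much smaller than $m$.

\begin{proposition}
Convex hull exactness holds for this problem if and only if the least eigenvalue of $H$ has multiplicity at least $r$.
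\end{proposition}
\begin{proof}
Identify multipliers with matrices $\gamma\in\Sym^r$, so that $A[\gamma]$ is the operator $X\mapsto HX+X\gamma$. Let $\lambda$ be the least eigenvalue of $H$, with eigenspace $E$. Then $\Gamma_1=\set{\gamma:\,\gamma+\lambda I_r\succeq0}$, and $V_\gamma$ is spanned by the matrices $uy^\top$ with $u\in E$ and $y\in\ker(\gamma+\lambda I_r)$. So $\Sigma_\reg$ consists of the points of $\Gamma_1$ at which this kernel is a line $\R y$. At such a point, $\dim V_\gamma=\dim E$ and $L_\gamma=\set{\eta\in\Sym^r:\,\eta y=0}$. Thus $\mu(\gamma)=r$, and (b) reads $\dim E\geq r$.
\end{proof}

\end{document}
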